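\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\Loj}[1]{\textup{(\L$_{#1}$)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}[section]

\begin{document}

\title{Sharp Convergence Conditions of the Safeguarded Augmented Lagrangian Method for Cardinality-Constrained Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the safeguarded augmented Lagrangian method for the continuous relaxation of cardinality-constrained optimization problems. Its feasible accumulation points are known to satisfy a sequential optimality condition, CC-PAM-stationarity, if the constraints are semialgebraic or satisfy a \L ojasiewicz inequality. We strengthen this conclusion and determine how much of the hypothesis is needed. For the standard method, the admissible \L ojasiewicz exponent rises from $1$ to $2$. This threshold is sharp, so the hypothesis cannot be deleted, even for $C^\infty$ data. It becomes unnecessary, however, if the penalty parameters grow at suitable rates. Let $\rho$, $\omega$ and $\beta$ penalize the original constraints, the orthogonality constraint and the linear constraints on the auxiliary variable. We prove that the conclusion holds for all continuously differentiable data if and only if $\omega$ is bounded below by a positive multiple of $\min\{\rho^{4/3},\beta^2\}$. In both settings we obtain a strictly stronger sequential condition than CC-PAM-stationarity, and hence Mordukhovich-type stationarity under a strictly weaker constraint qualification.
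\end{abstract}

\section{Introduction}

\emph{Cardinality-constrained optimization problems} (CCOP) limit the number of nonzero variables. They arise in portfolio selection, compressed sensing and regression. Direct methods work with the set of sparse vectors itself, while indirect methods first pass to a smooth model. This paper concerns the smooth model of Burdakov, Kanzow and Schwartz \cite{BKS}, in which an auxiliary variable $y$ is coupled to $x$ by the orthogonality constraint $x\circ y=0$.

Standard constraint qualifications often fail for this relaxation, so it has a theory of its own. The basic first-order concept is CC-M-stationarity \cite{BKS}. Sequential versions, which hold at every local minimizer, were introduced by Krulikovski, Ribeiro and Sachine \cite{KrRS} and by Kanzow, Raharja and Schwartz \cite{KRS2}. The latter is called CC-AM-stationarity. Pang, Xue and Xu \cite{PXX} added the sign conditions of \cite{AFSS} and obtained the stronger CC-PAM-stationarity; see also \cite{XP}.

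The safeguarded augmented Lagrangian method \cite{BM} was applied to the relaxation in \cite{KRS1}, where convergence was proved under a quasinormality condition. Its feasible accumulation points are CC-AM-stationary under a generalized \L ojasiewicz inequality \cite{KRS2}. The result closest to ours is \cite[Theorem 5.1]{PXX}: these points are CC-PAM-stationary if the constraints are semialgebraic or, as remarked there, satisfy the hypothesis of \cite{KRS2}. Later work gives second-order results under a constant rank condition \cite{MRSS} and, for general problems, bounded multipliers under an error bound or a Polyak--\L ojasiewicz inequality \cite{AHPS,KK}. The direct methods of \cite{JKMW,BM26} need no \L ojasiewicz inequality, but they keep the cardinality constraint in their subproblems.

For ordinary nonlinear programs, the method reaches approximate KKT points whenever the data are continuously differentiable \cite{BM}. Is the additional hypothesis for CCOP really needed, and if so, what removes it? We answer both questions. Our contributions are the following.

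\begin{itemize}
\item We introduce a necessary optimality condition, CC-QAM-stationarity, which is strictly stronger than CC-PAM-stationarity, already for quadratic constraints. Its companion constraint qualification is strictly weaker than the CC-PAM-regularity of \cite{PXX}.

\item For the unchanged method, we prove CC-QAM-stationarity of feasible accumulation points under the condition $P^2=o(\|\nabla P\|)$, where $P$ is the quadratic infeasibility measure. The earlier hypotheses imply the strictly stronger condition $P=o(\|\nabla P\|)$. Under $P^2=O(\|\nabla P\|)$, even CC-AM-stationarity can fail. In particular, the hypotheses of \cite{KRS2,PXX} cannot simply be deleted.

\item We give the three groups of constraints their own penalty parameters $\rho,\omega,\beta$, and we find all growth rates for which no hypothesis beyond continuous differentiability is needed. They are exactly those with $\omega\ge c\min\{\rho^{4/3},\beta^2\}$ for some $c>0$. The subproblems remain smooth and unconstrained. For every other choice, including the standard one, exact local minimizers of the subproblems can accumulate at the global \emph{maximizer} of one fixed $C^\infty$ problem in $\R^2$.
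\end{itemize}

Sect.~2 collects definitions. Sects.~3 and 4 present the optimality condition and the constraint qualification. Convergence is proved in Sect.~5 and sharpness in Sect.~6. Sect.~7 concludes.

Notation: $I_g(x)=\{i:g_i(x)=0\}$, $I_0(x)=\{i:x_i=0\}$, $I_\pm(x)=\{i:x_i\ne0\}$ and $x_+=\max\{x,0\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, $e$ for the vector of ones, $e_i$ for the unit vectors and $\circ$ for the componentwise product. For positive quantities, $a\asymp b$ means $a=O(b)$ and $b=O(a)$, and $a\sim b$ means $a/b\to1$.

\section{Preliminaries}

Let $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ be continuously differentiable, and let $0<\kappa<n$ be an integer. We consider
\begin{equation}\label{ccop}
\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le\kappa,
\end{equation}
and its relaxation, in the form used in \cite{KRS1,PXX},
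\begin{equation}\label{relax}
\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\circ y=0,\quad e^Ty\ge n-\kappa,\quad y\le e.
\end{equation}
The last three constraints can be satisfied by some $y$ exactly when $\|x\|_0\le\kappa$. Put $s(y)=(n-\kappa-e^Ty)_+$ and
\begin{gather*}
\Phi(x)=\tfrac12\big(\|g(x)_+\|^2+\|h(x)\|^2\big),\qquad
\Psi(x,y)=\tfrac12\big(\|x\circ y\|^2+s(y)^2+\|(y-e)_+\|^2\big),\\
P(x,y)=\Phi(x)+\Psi(x,y).
\end{gather*}
The functions $\Phi$, $\Psi$ and $P$ are continuously differentiable. From $|t|=2t_+-t$ we get
\begin{equation}\label{ybound}
\|y-e\|_1\le\kappa+s(y)+2e^T(y-e)_+ .
\end{equation}

For a feasible point $x^*$ of \eqref{ccop}, define
\begin{align*}
M&=\{(\lambda,\mu,\gamma)\in\R^m_+\times\R^p\times\R^n:\ \lambda_i=0\ \ \forall i\notin I_g(x^*),\ \ \gamma_i=0\ \ \forall i\in I_\pm(x^*)\},\\
K(x)&=\{\nabla g(x)\lambda+\nabla h(x)\mu+\gamma:\ (\lambda,\mu,\gamma)\in M\}.
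\end{align*}
The upper limit $\limsup_{x\to x^*}K(x)$ consists of all limits of sequences $v^k\in K(x^k)$ with $x^k\to x^*$. The same notation is used for other set-valued maps.

\begin{definition}[\cite{BKS,KRS2,PXX}]\label{def:old}
A feasible point $x^*$ of \eqref{ccop} is called
\begin{enumerate}[(1)]
\item \emph{CC-M-stationary} if $-\nabla f(x^*)\in K(x^*)$;
\item \emph{CC-AM-stationary} if there are $x^k\to x^*$ and $(\lambda^k,\mu^k,\gamma^k)\in M$ with
\begin{equation}\label{am}
\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k+\gamma^k\to0;
\end{equation}
\item \emph{CC-PAM-stationary} if these sequences can be chosen so that, with $\pi_k=\|(1,\lambda^k,\mu^k,\gamma^k)\|_\infty$,
\begin{gather*}
\lambda_i^kg_i(x^k)>0\ \text{ if }\lim_k\lambda_i^k/\pi_k>0,\qquad
\mu_j^kh_j(x^k)>0\ \text{ if }\lim_k|\mu_j^k|/\pi_k>0,\\
\gamma_i^kx_i^k>0\ \text{ if }\lim_k|\gamma_i^k|/\pi_k>0 .
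\end{gather*}
\end{enumerate}
\end{definition}

The point $x^*$ is \emph{CC-AM-regular} if $\limsup_{x\to x^*}K(x)\subseteq K(x^*)$ \cite{KRS2}. By \cite[Theorem 4.1]{PXX}, it is \emph{CC-PAM-regular} if and only if CC-PAM-stationarity of $x^*$ implies CC-M-stationarity for every continuously differentiable objective. We use only this characterization. CC-AM-regularity implies CC-PAM-regularity.

\begin{definition}
Let $(x^*,y^*)$ be feasible for \eqref{relax} and let $\theta>0$. We say that \Loj{\theta} holds at $(x^*,y^*)$ if
\[
P(x,y)^\theta\le\varphi(x,y)\,\|\nabla P(x,y)\|\quad\text{near }(x^*,y^*)
\]
for some function $\varphi\ge0$ that tends to $0$ as $(x,y)\to(x^*,y^*)$.
\end{definition}

The condition becomes weaker as $\theta$ grows. Condition \Loj{1} is the generalized \L ojasiewicz inequality of \cite{AMS}, which is used in \cite{KRS2}. If $g$ and $h$ are semialgebraic, then so is $P$, and locally $P^{\theta}\le C\|\nabla P\|$ for some $\theta\in(0,1)$ \cite{BDL}. Thus the hypothesis of \cite[Theorem 5.1]{PXX} implies \Loj{1}. So does the Polyak--\L ojasiewicz inequality $P^{1/2}\le C\|\nabla P\|$.

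\section{A Stronger Sequential Optimality Condition}

CC-PAM-stationarity restricts only the signs of the largest multipliers. We ask instead that the multipliers be those of a quadratic penalty, up to a constant shift. The idea of building the form of the augmented Lagrangian multipliers into an optimality condition is due to Andreani et al.\ \cite{AHMRS}, for nonlinear programming. The version below is tailored to CCOP and does not involve $y$.

\begin{definition}[CC-QAM-stationarity]\label{def:qam}
Let $x^*$ be feasible for \eqref{ccop}, and put
\[
W=\{w\in\R^n_+:\ w_i=0\ \ \forall i\in I_\pm(x^*)\}.
\]
We call $x^*$ \emph{CC-quadratic-penalty approximately Mordukhovich stationary} (CC-QAM-stationary) if there are $v\in K(x^*)$, $x^k\to x^*$, $r_k\ge0$ and $w^k\in W$ with
\begin{equation}\label{qam}
\nabla f(x^k)+v+r_k\nabla\Phi(x^k)+w^k\circ x^k\to0 .
\end{equation}
\end{definition}

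\begin{proposition}\label{prop:impl}
Every CC-M-stationary point is CC-QAM-stationary, and every CC-QAM-stationary point is CC-PAM-stationary.
\end{proposition}

\begin{proof}
For the first claim take $v=-\nabla f(x^*)$, $x^k=x^*$, $r_k=0$ and $w^k=0$.

For the second, write $v=\nabla g(x^*)\hat\lambda+\nabla h(x^*)\hat\mu+\hat\gamma$ with $(\hat\lambda,\hat\mu,\hat\gamma)\in M$, and put
\begin{equation}\label{qmult}
\lambda^k=\hat\lambda+r_kg(x^k)_+,\qquad \mu^k=\hat\mu+r_kh(x^k),\qquad \gamma^k=\hat\gamma+w^k\circ x^k .
\end{equation}
These triples lie in $M$ for large $k$ and satisfy \eqref{am}.

Suppose they are unbounded. Pass to a subsequence on which $\pi_k\to\infty$ and $(\lambda^k,\mu^k,\gamma^k)/\pi_k$ converges. A component with nonzero normalized limit tends to $\pm\infty$. Hence it eventually has the sign of its second summand in \eqref{qmult}, which is the sign of $g_i(x^k)$, $h_j(x^k)$ or $x_i^k$, respectively. So $x^*$ is CC-PAM-stationary.

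If the triples are bounded, a limit in \eqref{am} shows that $x^*$ is CC-M-stationary, and we argue as in \cite{PXX}. By Carath\'eodory's theorem for cones, we can choose multipliers in $M$ such that the vectors $\nabla g_i(x^*)$, $\nabla h_j(x^*)$, $e_i$ with nonzero multiplier are linearly independent. Choose $d$ whose inner product with each of these vectors equals the corresponding multiplier. The points $x^*+d/k$, with these constant multipliers, satisfy Definition \ref{def:old}(3) for large $k$.
\end{proof}

The second implication is strict.

\begin{exam}\label{ex:strict}
Consider
\[
\min_{x\in\R^3}\ -x_1\quad\text{s.t.}\quad h_1(x)=x_2-1=0,\quad h_2(x)=x_3+(x_1-1)(x_2-1)=0,\quad\|x\|_0\le2 .
\]
The feasible set is the line $\{(t,1,0)^T:t\in\R\}$. At $x^*=(1,1,0)^T$ we have $K(x^*)=\{0\}\times\R^2$, so $x^*$ is not CC-M-stationary. Take
\[
x^k=\Big(1+\frac1k,\ 1+\frac1k,\ -\frac1{2k^2}\Big)^T,\qquad \mu^k=(-1,k)^T,\qquad\gamma^k=(0,0,-k)^T .
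\]
The left side of \eqref{am} vanishes, $\mu_1^k/\pi_k\to0$, and $\mu_2^kh_2(x^k)=\gamma_3^kx_3^k=1/(2k)$. Thus $x^*$ is CC-PAM-stationary.

Now let $q=r\nabla\Phi(x)+w\circ x$ with $r\ge0$ and $w\in W$, and put $u=x_1-1$. Since $x_3=h_2-uh_1$,
\[
q_1=rh_1h_2,\qquad q_2=rh_1+ruh_2,\qquad q_3=(r+w_3)h_2-w_3uh_1 .
\]
It follows that $r|h_1|\le|q_2|+|u|\,r|h_2|$ and $r|h_2|\le|q_3|+|u|\,r|h_1|$. For $|u|\le1/2$, adding these inequalities gives $r|h_2|\le2(|q_2|+|q_3|)$. Hence
\begin{equation}\label{q1}
|q_1|\le2|h_1(x)|\,(|q_2|+|q_3|).
\end{equation}
So $q_1\to0$ whenever $x\to x^*$ and $q$ stays bounded. Relation \eqref{qam} would require $q_1\to1$. Therefore $x^*$ is not CC-QAM-stationary.
\end{exam}

The classical penalty argument, with the sequence used in \cite[Theorem 3.1]{PXX}, shows that the new condition is still necessary.

\begin{theorem}\label{thm:nec}
Every local minimizer $x^*$ of \eqref{ccop} is CC-QAM-stationary.
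\end{theorem}

\begin{proof}
Take a closed ball around $x^*$ on which $x^*$ is optimal. Let $x^k$ minimize
\[
f(x)+\tfrac12\|x-x^*\|^2+k\Phi(x)+\tfrac k2\sum_{i\in I_0(x^*)}x_i^2
\]
on this ball. The minimal value is at most $f(x^*)$. Hence every accumulation point $\bar x$ of $\{x^k\}$ is feasible and satisfies $f(\bar x)+\frac12\|\bar x-x^*\|^2\le f(x^*)$. It follows that $x^k\to x^*$. For large $k$ the gradient vanishes at $x^k$. This gives \eqref{qam} with $v=0$, $r_k=k$ and $w_i^k=k$ for $i\in I_0(x^*)$.
\end{proof}

\section{A Weaker Constraint Qualification}

For a feasible point $x^*$, put
\[
N(x^*)=K(x^*)+\limsup_{x\to x^*}\{r\nabla\Phi(x)+w\circ x:\ r\ge0,\ w\in W\}.
\]
Then $K(x^*)\subseteq N(x^*)$, and Definition \ref{def:qam} says exactly that $-\nabla f(x^*)\in N(x^*)$.

\begin{definition}[CC-QAM-regularity]
A feasible point $x^*$ is \emph{CC-QAM-regular} if $N(x^*)=K(x^*)$.
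\end{definition}

\begin{theorem}\label{thm:cq}
Let $x^*$ be feasible for \eqref{ccop}.
\begin{enumerate}[(i)]
\item The point $x^*$ is CC-QAM-regular if and only if CC-QAM-stationarity of $x^*$ implies CC-M-stationarity for every continuously differentiable objective.
\item CC-PAM-regularity implies CC-QAM-regularity. The converse is false.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The ``only if'' part is immediate. For the ``if'' part, use the objectives $f(x)=-v^Tx$ with $v\in N(x^*)$.

(ii) The implication follows from (i) and Proposition \ref{prop:impl}. In Example \ref{ex:strict}, inequality \eqref{q1} gives $N(x^*)=\{0\}\times\R^2=K(x^*)$. That point is CC-PAM-stationary but not CC-M-stationary, so it is not CC-PAM-regular.
\end{proof}

By Theorems \ref{thm:nec} and \ref{thm:cq}, CC-QAM-regularity is a constraint qualification. In the terminology of \cite{BM}, it is the weakest strict one for CC-QAM-stationarity.

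\section{Convergence of Safeguarded Augmented Lagrangian Method}

Fix $\rho_0>0$ and $\sigma>1$, and let $G=\{\rho_0\sigma^l:l=0,1,\dots\}$. A \emph{schedule} is a pair of functions $\omega,\beta:G\to(0,\infty)$ that tend to $\infty$ as $\rho\to\infty$. The \emph{standard schedule} is $\omega(\rho)=\beta(\rho)=\rho$. Using several penalty parameters is classical, see e.g.\ \cite{ABMS}; our concern is their relative growth. For $\Lambda=(\lambda,\mu,\gamma,\delta,\eta)$, $\omega=\omega(\rho)$ and $\beta=\beta(\rho)$, define
\begin{align*}
\cL(x,y,\Lambda,\rho)=f(x)&+\frac\rho2\Big[\Big\|\Big(g(x)+\frac\lambda\rho\Big)_+\Big\|^2+\Big\|h(x)+\frac\mu\rho\Big\|^2\Big]
+\frac\omega2\Big\|x\circ y+\frac\gamma\omega\Big\|^2\\
&+\frac\beta2\Big[\Big(n-\kappa-e^Ty+\frac\delta\beta\Big)_+^2+\Big\|\Big(y-e+\frac\eta\beta\Big)_+\Big\|^2\Big].
\end{align*}

\begin{alg}[Safeguarded augmented Lagrangian method]\label{alg}\mbox{}

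\noindent\textbf{Step 1} (Initialization) Choose $\tau>1$, tolerances $\epsilon_k\downarrow0$, a compact box $\mathcal B\subset\R^m_+\times\R^p\times\R^n\times\R_+\times\R^n_+$ and $\bar\Lambda^0\in\mathcal B$. Set $k=0$.

\noindent\textbf{Step 2} (Iterate) Put $\omega_k=\omega(\rho_k)$, $\beta_k=\beta(\rho_k)$ and $\cL_k=\cL(\cdot,\cdot,\bar\Lambda^k,\rho_k)$. Find $(x^k,y^k)$ with $\|\nabla\cL_k(x^k,y^k)\|\le\epsilon_k$.

\noindent\textbf{Step 3} (Multipliers) Set
\begin{gather*}
\lambda^k=(\rho_kg(x^k)+\bar\lambda^k)_+,\qquad \mu^k=\rho_kh(x^k)+\bar\mu^k,\qquad\gamma^k=\omega_kx^k\circ y^k+\bar\gamma^k,\\
\delta^k=(\beta_k(n-\kappa-e^Ty^k)+\bar\delta^k)_+,\qquad\eta^k=(\beta_k(y^k-e)+\bar\eta^k)_+ .
\end{gather*}

\noindent\textbf{Step 4} (Penalty parameter) Let $V_k$ be the largest of the norms of
\begin{gather*}
\min\{-g(x^k),\bar\lambda^k/\rho_k\},\qquad h(x^k),\qquad x^k\circ y^k,\\
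\min\{e^Ty^k-n+\kappa,\bar\delta^k/\beta_k\},\qquad\min\{e-y^k,\bar\eta^k/\beta_k\}.
\end{gather*}
If $k=0$ or $\tau V_k\le V_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\sigma\rho_k$.

\noindent\textbf{Step 5} (Safeguard) Choose $\bar\Lambda^{k+1}\in\mathcal B$, increase $k$ by one and return to Step 2.
\end{alg}

With the standard schedule this is Algorithm 5.1 of \cite{PXX}, up to a shift of indices. For every schedule, Step 2 gives
\begin{align}
\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k+\gamma^k\circ y^k&\to0,\label{X}\\
\gamma^k\circ x^k-\delta^ke+\eta^k&\to0.\label{Y}
\end{align}
The case of bounded penalty parameters is standard.

\begin{lemma}\label{lem:bdd}
If $\{\rho_k\}$ is bounded, then $\{y^k\}$ is bounded, every accumulation point $(x^*,y^*)$ is feasible for \eqref{relax}, and $x^*$ is CC-M-stationary.
\end{lemma}

\begin{proof}
The penalty parameters are eventually constant, so $V_k\to0$. Each constraint violation is at most $V_k$. This gives feasibility and, by \eqref{ybound}, boundedness of $\{y^k\}$. Along a subsequence converging to $(x^*,y^*)$ the multipliers are bounded. If $g_i(x^*)<0$, then $V_k\to0$ forces $\bar\lambda_i^k\to0$ on this subsequence, so eventually $\lambda_i^k=0$. If $x_i^*\ne0$, then $y_i^*=0$, so $\gamma_i^ky_i^k\to0$. A limit in \eqref{X} gives $-\nabla f(x^*)\in K(x^*)$.
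\end{proof}

In the next two lemmas we assume that
\begin{equation}\label{setting}
\rho_k\to\infty,\ \text{ and a subsequence of }\{(x^k,y^k)\}\text{ converges to a feasible point }(x^*,y^*)\text{ of \eqref{relax}.}
\end{equation}
All statements refer to this subsequence, and the index $k$ is omitted in the proofs. The first lemma shows that a single extra term separates \eqref{X} from \eqref{qam}.

\begin{lemma}\label{lem:defect}
Assume \eqref{setting}. Put $t_k=(\delta^k)^2/\omega_k$ and
\[
(w_i^k,d_i^k)=\begin{cases}\big(\omega_k(y_i^k)^2,\ 0\big),&i\in I_0(x^*),\\[2pt] \big(0,\ (x_i^k)^{-3}\big),&i\in I_\pm(x^*).\end{cases}
\]
Then there is $v\in K(x^*)$ such that, along a further subsequence,
\begin{equation}\label{defect}
\nabla f(x^k)+v+\rho_k\nabla\Phi(x^k)+w^k\circ x^k+t_kd^k\to0 .
\end{equation}
In particular, $x^*$ is CC-QAM-stationary if $t_k\to0$.
\end{lemma}

\begin{proof}
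Let $i\in I_\pm(x^*)$. Then $y_i\to0$, so eventually $\eta_i=0$, and \eqref{Y} gives $\gamma_i=(\delta+o(1))/x_i$. Since $\gamma_i/\omega=x_iy_i+\bar\gamma_i/\omega\to0$, we also have $\delta/\omega\to0$. Therefore
\[
\gamma_iy_i=\frac{\gamma_i(\gamma_i-\bar\gamma_i)}{\omega x_i}=\frac{\delta^2}{\omega x_i^3}+O\Big(\frac{1+\delta}\omega\Big)=t\,d_i+o(1).
\]
For $i\in I_0(x^*)$ we have $\gamma_iy_i=w_ix_i+\bar\gamma_iy_i$.

Put $\hat\lambda=\lambda-\rho g(x)_+$. Put $\hat\gamma_i=\bar\gamma_iy_i$ for $i\in I_0(x^*)$, and $\hat\gamma_i=0$ otherwise. Then \eqref{X} becomes
\[
\nabla f(x)+\big[\nabla g(x)\hat\lambda+\nabla h(x)\bar\mu+\hat\gamma\big]+\rho\nabla\Phi(x)+w\circ x+t\,d\to0 .
\]
We have $0\le\hat\lambda\le\bar\lambda$. If $g_i(x^*)<0$, then eventually $\hat\lambda_i=0$, because $\rho\to\infty$. So the triples $(\hat\lambda,\bar\mu,\hat\gamma)$ are bounded and eventually lie in the closed set $M$. Along a further subsequence, the bracket converges to some $v\in K(x^*)$.
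\end{proof}

It remains to estimate the scalar multiplier $\delta^k$.

\begin{lemma}\label{lem:delta}
Assume \eqref{setting}. There is $C>0$ such that
\begin{equation}\label{delta}
\delta^k\le C\Big(1+\min\Big\{\omega_k\|x^k\circ y^k\|^2,\ \frac{\rho_k^2}{\omega_k}\Phi(x^k),\ \beta_ks(y^k)\Big\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The bound with the third term follows from Step 3. Suppose that the bound with the first or the second term fails for every $C$. Pass to a subsequence on which the ratio of $\delta$ to one plus that term tends to $\infty$. Then $\delta\to\infty$. We may also assume that $A=\{i:\eta_i>0\}$ does not depend on $k$.

For $i\notin A$, relation \eqref{Y} gives
\begin{equation}\label{free}
\omega x_i^2y_i=\delta+O(1),
\end{equation}
so $y_i>0$ for large $k$. For $i\in A$ we have $y_i>1-\bar\eta_i/\beta$. Since $\delta>0$, Step 3 gives $e^Ty=n-\kappa-(\delta-\bar\delta)/\beta$. Hence, for large $k$,
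\[
|A|\le e^Ty+\frac{e^T\bar\eta}\beta=n-\kappa-\frac{\delta-\bar\delta-e^T\bar\eta}\beta<n-\kappa .
\]
Because $y^*\le e$ and $e^Ty^*\ge n-\kappa$, there is an index $j\notin A$ with $y_j^*>0$. Multiplying \eqref{free} for $i=j$ by $y_j$, we obtain
\begin{equation}\label{j}
\omega(x_jy_j)^2\ge\tfrac12y_j^*\,\delta\qquad\text{for large }k.
\end{equation}
Thus $\delta=O(\omega\|x\circ y\|^2)$.

By \eqref{j}, $|\gamma_j-\bar\gamma_j|=\omega|x_jy_j|\ge(y_j^*\omega\delta/2)^{1/2}\to\infty$. Hence $\sqrt{\omega\delta}=O(|\gamma_jy_j|)$. On the other hand, the $j$th component of \eqref{X} gives
\[
|\gamma_jy_j|=O(1+\|\lambda\|+\|\mu\|)=O\big(1+\rho\sqrt{\Phi(x)}\big).
\]
Thus $\delta=O\big((1+\rho^2\Phi(x))/\omega\big)$. Both ratios are therefore bounded, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $f,g,h$ be continuously differentiable. Let $(x^*,y^*)$ be an accumulation point of a sequence generated by Algorithm \ref{alg}, and suppose that it is feasible for \eqref{relax}. Then $x^*$ is CC-QAM-stationary, and hence CC-PAM-stationary, in each of the following cases.
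\begin{enumerate}[(a)]
\item The schedule satisfies
\begin{equation}\label{sched}
\inf_{\rho\in G}\ \frac{\omega(\rho)}{\min\{\rho^{4/3},\beta(\rho)^2\}}>0 .
\end{equation}
\item The schedule is the standard one, and \Loj{2} holds at $(x^*,y^*)$.
\item The values $\cL_k(x^k,y^k)$ are bounded above, or $\cL_k(x^k,y^k)_+=o(\sqrt{\omega_k})$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\{\rho_k\}$ is bounded, apply Lemma \ref{lem:bdd} and Proposition \ref{prop:impl}. Otherwise \eqref{setting} holds, and by Lemma \ref{lem:defect} it suffices to show $t_k\to0$ along the subsequence.

(a) The last two terms in \eqref{delta} give
\[
t_k\le\frac{2C^2}{\omega_k}+2C^2\min\Big\{\frac{\rho_k^4}{\omega_k^3},\ \frac{\beta_k^2}{\omega_k}\Big\}\max\{\Phi(x^k),s(y^k)\}^2 .
\]
The minimum is bounded by \eqref{sched}. The maximum tends to $0$ because $(x^*,y^*)$ is feasible. So $t_k\to0$.

(b) The safeguarded multipliers are bounded and $(\cdot)_+$ is $1$-Lipschitz. Hence, as in \cite{AMS,KRS2,PXX}, the gradients of $\cL_k$ and $\rho_kP$ at $(x^k,y^k)$ differ by $O(1)$, and Step 2 gives $\rho_k\|\nabla P(x^k,y^k)\|=O(1)$. By \Loj{2}, $\rho_kP(x^k,y^k)^2\to0$. The first term in \eqref{delta} gives $\delta^k\le C(1+2\rho_kP(x^k,y^k))$. Therefore
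\[
t_k\le2C^2/\rho_k+8C^2\rho_kP(x^k,y^k)^2\to0 .
\]

(c) From $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ we get
\[
\cL_k(x^k,y^k)\ge f(x^k)+\frac{\omega_k}4\|x^k\circ y^k\|^2-\frac{\|\bar\gamma^k\|^2}{2\omega_k}.
\]
So $\omega_k\|x^k\circ y^k\|^2=o(\sqrt{\omega_k})$. By \eqref{delta}, $\delta^k=o(\sqrt{\omega_k})$, that is, $t_k\to0$.
\end{proof}

\begin{rem}
Case (b) contains \cite[Theorem 5.1]{PXX} and the corresponding result of \cite{KRS2}. Its hypothesis is strictly weaker by Example \ref{ex:loj} below, and its conclusion is strictly stronger by Example \ref{ex:strict}. If \Loj{1} holds, the same proof gives $\rho_kP(x^k,y^k)\to0$. The multipliers \eqref{qmult} then also satisfy complementarity in the sense of \cite{AMS}: the products $\lambda_i^kg_i(x^k)$, $\mu_j^kh_j(x^k)$ and $\gamma_i^kx_i^k$ tend to $0$.
\end{rem}

\begin{rem}
Cases (a) and (c) require nothing of $g$ and $h$ beyond continuous differentiability. Two schedules satisfying \eqref{sched} are
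\[
\omega=\rho,\quad\beta=\sqrt\rho\qquad\text{and}\qquad\omega=\beta=\rho^{4/3}.
\]
For $\rho\ge1$, the first uses no larger penalty parameter than the standard method. Case (c) applies to the standard method whenever a feasible point of \eqref{relax} is known and Step 2 returns a value of $\cL_k$ no larger than the value at that point. This device is commonly used to secure feasibility, see e.g.\ \cite{LZ}.
\end{rem}

With the second schedule, the cardinality constraint is also satisfied automatically.

\begin{corollary}\label{cor:43}
Let $\omega(\rho)=\beta(\rho)=\rho^{4/3}$. Then every accumulation point $x^*$ of $\{x^k\}$ satisfies $\|x^*\|_0\le\kappa$. If also $g(x^*)\le0$ and $h(x^*)=0$, then $x^*$ is CC-QAM-stationary.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:bdd} we may assume $\rho_k\to\infty$. Work on a subsequence with $x^k\to x^*$. Dividing \eqref{Y} by $\omega_k$ gives $\nabla_y\Psi(x^k,y^k)\to0$. Convexity of $\Psi(x^k,\cdot)$ and \eqref{ybound} yield
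\[
\Psi(x^k,y^k)\le\Psi(x^k,e)+\nabla_y\Psi(x^k,y^k)^T(y^k-e)\le O(1)+o(1)\sqrt{\Psi(x^k,y^k)} .
\]
So $\Psi(x^k,y^k)$ is bounded. By \eqref{ybound} we may assume $y^k\to y^*$.

Divide \eqref{X} by $\omega_k$ and use $\rho_k/\omega_k\to0$. This gives $x^*\circ y^*\circ y^*=0$, hence $x^*\circ y^*=0$. The equation $\nabla_y\Psi(x^*,y^*)=0$ now reads $(y^*-e)_+=s(y^*)e$. If $s(y^*)>0$, every entry of $y^*$ would exceed $1$, which forces $s(y^*)=0$. Thus $s(y^*)=0$ and $y^*\le e$, so $\|x^*\|_0\le\kappa$. The last claim follows from Theorem \ref{thm:main}(a).
\end{proof}

Together with Sect.~4, we obtain the following improvement of \cite[Theorem 5.2]{PXX}.

\begin{theorem}\label{thm:M}
Under the assumptions of Theorem \ref{thm:main}, in any of the cases (a)--(c), let $x^*$ be CC-QAM-regular. Then $x^*$ is CC-M-stationary, and there is $z^*$ such that $(x^*,z^*)$ is a KKT point (a CC-S-stationary point) of \eqref{relax}.
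\end{theorem}

\begin{proof}
Theorems \ref{thm:main} and \ref{thm:cq}(i) give CC-M-stationarity, with some $(\lambda,\mu,\gamma)\in M$. As in \cite{KRS1}, let $z_i^*=1$ on $I_0(x^*)$ and $z_i^*=0$ elsewhere. Then $(x^*,z^*)$ is feasible, $\gamma\circ z^*=\gamma$ and $\gamma\circ x^*=0$. So $(\lambda,\mu,\gamma,0,0)$ is a KKT multiplier.
\end{proof}

\section{Sharpness of the Convergence Conditions}

We now show that the term $t_kd^k$ in \eqref{defect} can cancel the gradient of the objective at a nonstationary point. An oscillating constraint was used in \cite{AMS} to show that augmented Lagrangian iterates can violate complementarity. Our constraints are built from a monotone function with infinitely many critical points:
\[
\psi(\xi)=\exp\big(-1/\xi-\sin(1/\xi)\big)\quad(\xi>0),\qquad\psi(\xi)=0\quad(\xi\le0).
\]
This function and its positive powers are $C^\infty$. It is nondecreasing, since $\psi'(\xi)=\xi^{-2}(1+\cos(1/\xi))\psi(\xi)$ for $\xi>0$. At the points $\xi_l=1/((2l+1)\pi)$, $l\ge0$, and $\tilde\xi_l=1/(2l\pi)$, $l\ge1$, we have
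\begin{equation}\label{psi}
\psi(\xi_l)=\exp(-(2l+1)\pi),\quad\psi'(\xi_l)=0,\qquad
\psi(\tilde\xi_l)=\exp(-2l\pi),\quad\psi'(\tilde\xi_l)\ge\psi(\tilde\xi_l).
\end{equation}

We treat the schedule first. Consider
\begin{equation}\label{bad2}
\begin{aligned}
\min_{x\in\R^2}\ -x_1\quad\text{s.t.}\quad &g_1(x)=\psi(1-x_1)-x_2\le0,\\
&g_2(x)=\big(\|x-e_1\|^2-\tfrac14\big)^3\le0,\qquad\|x\|_0\le1 .
\end{aligned}
\end{equation}
Its feasible set is $[1,3/2]\times\{0\}$, so $x^*=e_1$ is the unique global maximizer. At $x^*$ the constraint $g_2$ is inactive, and $\partial_{x_1}g_1\le0$ everywhere. Thus the first component in \eqref{am} is at most $-1$, and $x^*$ is not CC-AM-stationary. Moreover, \eqref{bad2} has no CC-M-stationary point, because $\partial_{x_1}g_1=0$ on the feasible set and $\nabla g_2=0$ wherever $g_2=0$.

\begin{theorem}\label{thm:sched}
Suppose that the schedule violates \eqref{sched}. For any parameters in Step 1 and any rule in Step 5, Algorithm \ref{alg} has a run on \eqref{bad2} such that every $(x^k,y^k)$ is a local minimizer of $\cL_k$, and the feasible point $(e_1,e_2)$ is an accumulation point. For the standard schedule, the whole sequence converges to this point.
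\end{theorem}

\begin{proof}
There is an infinite set $G'\subseteq G$ along which $\omega/\rho^{4/3}\to0$ and $\omega/\beta^2\to0$. For the standard schedule take $G'=G$. In parts i) and ii), $\rho\in G'$ is large, limits are taken as $\rho\to\infty$ in $G'$, and all estimates are uniform in $\bar\Lambda\in\mathcal B$.

\medskip\noindent
i) \emph{Choice of a box.} Put $\nu=\omega\rho^2/(\rho+\omega)^2$. Then $\nu\le\min\{\rho,\omega\}$ and
\[
\nu/\sqrt\omega\ge\tfrac14\min\{\sqrt\omega,\ \rho^2/\omega^{3/2}\}\to\infty .
\]
Thus $\sqrt\omega=o(\min\{\nu,\beta\})$. Choose an integer $l$ such that $D=\nu\exp(-4l\pi)$ is within a factor $\exp(4\pi)$ of the geometric mean of $\sqrt\omega$ and $\min\{\nu,\beta\}$. Then $D=o(\nu)$, and
\begin{equation}\label{D}
l\to\infty,\qquad D^2/\omega\to\infty,\qquad D=o(\omega),\qquad D=o(\beta).
\end{equation}
Let $(x,y)$ minimize $\cL=\cL(\cdot,\cdot,\bar\Lambda,\rho)$ over the box
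\[
Q_\rho=\big\{(x,y):\ 1-\tilde\xi_l\le x_1\le1-\xi_l,\ \ |x_2|\le\tfrac14,\ \ |y_1|\le\tfrac14,\ \ |y_2-1|\le\tfrac12\big\}.
\]
Define $\lambda,\gamma,\delta,\eta$ at $(x,y)$ as in Step 3. For large $\rho$ we have $\lambda_2=\eta_1=0$, and
\[
\partial_{x_1}\cL=-1-\lambda_1\psi'(1-x_1)+\gamma_1y_1,\qquad
\partial_{x_2}\cL=-\lambda_1+\gamma_2y_2,\qquad
\partial_{y_i}\cL=\gamma_ix_i-\delta+\eta_i .
\]
Put $a=\psi(1-x_1)$. By \eqref{psi}, $a\asymp\exp(-2l\pi)\to0$. Also
\begin{equation}\label{a}
\min\{\rho,\omega\}\,a\ge\nu a^2\asymp D\to\infty .
\end{equation}

\medskip\noindent
ii) \emph{The minimizer is interior.} At $(x,y)$, a partial derivative can be positive only if its variable is at the lower bound. It can be negative only if its variable is at the upper bound. We treat the four variables in turn.

\emph{The variable $x_2$.} If $x_2=1/4$, then $\lambda_1=0$ and $\partial_{x_2}\cL>0$. If $x_2=-1/4$, then $\partial_{x_2}\cL<0$. Both are impossible, so $\lambda_1=\gamma_2y_2$. If $\lambda_1=0$, then $\gamma_2=0$ and $a\le x_2=O(1/\omega)$, contrary to \eqref{a}. Hence $\lambda_1=\rho(a-x_2)+\bar\lambda_1$. Solving $\lambda_1=\gamma_2y_2$ for $x_2$ and using \eqref{a}, we find
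\begin{equation}\label{x2}
x_2=\frac{\rho a+O(1)}{\rho+\omega y_2^2}\asymp\frac{\rho a}{\rho+\omega},\qquad
\gamma_2x_2=\omega x_2^2y_2+O(1)\asymp D .
\end{equation}

\emph{The variable $y_2$.} If $y_2=3/2$, then $\delta=0$ and $\partial_{y_2}\cL>0$. If $y_2=1/2$, then $\eta_2=0$ and $\delta\ge\beta/4$, so $\partial_{y_2}\cL<0$ by \eqref{D} and \eqref{x2}. Both are impossible, so $\delta=\gamma_2x_2+\eta_2\to\infty$.

\emph{The variable $y_1$.} The derivative $\partial_{y_1}\cL=\omega x_1^2y_1+\bar\gamma_1x_1-\delta$ would be negative if $y_1\le0$. Hence $y_1>0$, and so $\partial_{y_1}\cL\le0$. It follows that
\[
\beta(y_2-1)<\beta(y_1+y_2-1)=\bar\delta-\delta\to-\infty .
\]
Thus $\eta_2=0$ and $\delta\asymp D$. Now $\partial_{y_1}\cL\le0$ gives $y_1=O(D/\omega)\to0$. So $y_1$ is interior and $\gamma_1x_1=\delta$. Consequently
\begin{equation}\label{force}
\gamma_1y_1\asymp D^2/\omega\to\infty,\qquad y_2=1-y_1-(\delta-\bar\delta)/\beta\to1 .
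\end{equation}

\emph{The variable $x_1$.} At the upper bound $x_1=1-\xi_l$ we have $\psi'(1-x_1)=0$, so $\partial_{x_1}\cL>0$ by \eqref{force}. At the lower bound, \eqref{psi} and \eqref{x2} give $\psi'(1-x_1)\ge a\ge cx_2$ for a constant $c>0$. Hence
\[
\lambda_1\psi'(1-x_1)\ge c\gamma_2x_2y_2\asymp D,\qquad\text{whereas}\qquad\gamma_1y_1\asymp D^2/\omega=o(D).
\]
So $\partial_{x_1}\cL<0$ there. Again both cases are impossible.

Thus $(x,y)$ is an unconstrained local minimizer of $\cL$, and $(x,y)\to(e_1,e_2)$.

\medskip\noindent
iii) \emph{The run.} If $\rho_k\in G'$ is large enough for part ii), let $(x^k,y^k)$ minimize $\cL_k$ over $Q_{\rho_k}$. Otherwise take a global minimizer of $\cL_k$. One exists because
\[
\cL_k(x,y)\ge-x_1+\frac{\rho_k}2g_2(x)_+^2+\frac{\beta_k}2\big(s(y)^2+\|(y-e)_+\|^2\big),
\]
and the right side is coercive by \eqref{ybound}.

Suppose that $\rho_k$ were eventually constant. The lower bound above does not depend on $\bar\Lambda^k$, and the values $\cL_k(e_1,e_2)$ are bounded. So the iterates would be bounded under either choice. Lemma \ref{lem:bdd} would then give a CC-M-stationary point of \eqref{bad2}, but there is none. Therefore $\rho_k\to\infty$, and $\rho_k$ takes every value in $G$. By part ii), the iterates with $\rho_k\in G'$ converge to $(e_1,e_2)$.
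\end{proof}

Theorem \ref{thm:main}(a), Proposition \ref{prop:impl} and Theorem \ref{thm:sched} together classify all schedules.

\begin{corollary}\label{cor:iff}
For a given schedule, the following statements are equivalent.
\begin{enumerate}[(i)]
\item Condition \eqref{sched} holds.
\item For every problem with $C^1$ data and every run, $x^*$ is CC-QAM-stationary at each feasible accumulation point $(x^*,y^*)$.
\item For every problem with $C^\infty$ data and every run that computes exact local minimizers in Step 2, $x^*$ is CC-AM-stationary at each feasible accumulation point $(x^*,y^*)$.
\end{enumerate}
For $\omega=\rho^{q}$ and $\beta=\rho^{b}$ with $q,b>0$, they hold if and only if $q\ge\min\{4/3,2b\}$.
\end{corollary}

We turn to cases (b) and (c). Let $\chi$ be a nondecreasing $C^\infty$ function that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put $\zeta(x)=1-x_1+(x_2-1)^2$ and consider
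\begin{equation}\label{bad3}
\min_{x\in\R^3}\ -x_1-x_2\quad\text{s.t.}\quad1-x_1\le0,\quad\chi(\zeta(x))-x_3\le0,\quad\|x\|_0\le2,
\end{equation}
at $x^*=(1,1,0)^T$, $y^*=(0,0,1)^T$. Every $v\in K(x)$ satisfies $v_1\le0$ and $|v_2|\le2|x_2-1|\,|v_1|$. Hence
\[
\limsup_{x\to x^*}K(x)=(-\infty,0]\times\{0\}\times\R=K(x^*).
\]
So $x^*$ is CC-AM-regular. Since $-\nabla f(x^*)=(1,1,0)^T$, it is not CC-AM-stationary.

Abbreviate $a=\chi(\zeta(x))$, $a'=\chi'(\zeta(x))$, $b=(1-x_1)_+$, $u=(a-x_3)_+$, $s=s(y)$ and $q=(y_3-1)_+$. Near $(x^*,y^*)$ we have $2P=b^2+u^2+\|x\circ y\|^2+s^2+q^2$ and
\begin{equation}\label{grad}
\begin{aligned}
\partial_{x_1}P&=-b-ua'+x_1y_1^2,&\qquad\partial_{y_i}P&=x_i^2y_i-s\quad(i=1,2),\\
\partial_{x_2}P&=2(x_2-1)ua'+x_2y_2^2,&\partial_{y_3}P&=x_3^2y_3-s+q,\\
\partial_{x_3}P&=-u+x_3y_3^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:3d}
The following statements hold for \eqref{bad3}.
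\begin{enumerate}[(i)]
\item Along any sequence tending to $(x^*,y^*)$ with $P>0$ and $\|\nabla P\|=o(P)$, we have $P\sim a^2/4$ and $P^2+aa'=O(\|\nabla P\|)$.
\item There are points $z^l\to(x^*,y^*)$ at which $x_1=1$, $\zeta(x)=\xi_l$, $\partial_{x_3}P=0$ and $\nabla_yP=0$. They satisfy $u\sim a/2$ and $y_1\sim y_2\sim P\sim a^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $E=\|\nabla P\|$. We first show $q=O(E)$. If $s=0$, the formula for $\partial_{y_3}P$ gives $q\le E$. If $s>0$, then $y_3-1<-y_1-y_2$, and \eqref{grad} gives $y_i\ge-E/x_i^2$ for $i=1,2$. So $q=O(E)$ in both cases. Now \eqref{grad} yields
\begin{gather*}
s=x_3^2y_3+O(E),\qquad y_i=s/x_i^2+O(E)\quad(i=1,2),\\
u=x_3y_3^2+O(E),\qquad b+ua'\le x_1y_1^2+E .
\end{gather*}
Substitution gives $P=(1+o(1))x_3^2+o(E)$. Since $E=o(P)$, we get $y_1\sim y_2\sim x_3^2\sim P$. As $u\ge0$ and $E=o(x_3^2)$, it follows that $x_3>0$, $u\sim x_3$ and $a=u+x_3\sim2x_3$. Thus $P\sim a^2/4$. Finally, the formula for $\partial_{x_2}P$ gives
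\[
x_2y_2^2\le E+2|x_2-1|\,(x_1y_1^2+E)=O(E)+o(P^2).
\]
Hence $P^2=O(E)$, and then $ua'\le x_1y_1^2+E=O(E)$.

(ii) Take $x_1=1$ and $x_2=1+\sqrt{\xi_l}$, so that $a=\chi(\xi_l)\to0$. By the intermediate value theorem there is $y_3\in(0,1)$ with
\[
1-y_3=(2+x_2^{-2})\,\frac{a^2y_3}{(1+y_3^2)^2}.
\]
Clearly $y_3\to1$. Put $x_3=a/(1+y_3^2)$ and $y_i=x_3^2y_3/x_i^2$ for $i=1,2$. Then $u=x_3y_3^2$, $s=x_3^2y_3$ and $b=q=0$. All claims follow by substitution.
\end{proof}

\begin{theorem}\label{thm:loj}
Consider the standard schedule, with any $\rho_0>0$ and $\sigma,\tau>1$. There is a $C^\infty$ problem and a run of Algorithm \ref{alg} converging to a feasible point $(x^*,y^*)$ such that
\begin{enumerate}[(i)]
\item $P^2\le C\|\nabla P\|$ near $(x^*,y^*)$ for some $C$, so \Loj{\theta} holds for every $\theta>2$;
\item $\cL_k(x^k,y^k)\sim\sqrt{\rho_k}$;
\item $x^*$ is CC-AM-regular but not CC-AM-stationary.
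\end{enumerate}
\end{theorem}

\begin{proof}
Use \eqref{bad3} with $\chi=2\rho_0^{-1/4}\exp(\alpha\pi)\,\psi^\alpha$, where $\alpha=(\ln\sigma)/(8\pi)$. Statement (iii) was shown above. If (i) failed, some sequence tending to $(x^*,y^*)$ would have $P>0$ and $\|\nabla P\|=o(P^2)$. This contradicts Lemma \ref{lem:3d}(i).

Let $\rho=\rho_0\sigma^l$. By \eqref{psi}, at $z^l$ we have $a=2\rho^{-1/4}$ and $a'=0$. Lemma \ref{lem:3d}(ii) and \eqref{grad} give
\[
\rho\,\partial_{x_i}P(z^l)=\rho x_iy_i^2\sim\rho a^4/16=1\quad(i=1,2),\qquad\rho P(z^l)\sim\sqrt\rho .
\]
Hence $\nabla(f+\rho P)(z^l)\to0$ as $l\to\infty$.

Choose $\bar\Lambda^k=0$ for all $k$, so that $\cL_k=f+\rho_kP$. Set $(x^k,y^k)=z^l$ whenever $\rho_k=\rho_0\sigma^l$. Then $V_k$ is positive and depends only on $\rho_k$. So the test in Step 4 fails whenever $\rho_k=\rho_{k-1}$, and $\rho_k\to\infty$. This is a run of the algorithm with the tolerances
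\[
\epsilon_k=\frac1{k+1}+\sup_{j\ge k}\|\nabla\cL_j(x^j,y^j)\|\downarrow0 .
\]
It converges to $(x^*,y^*)$ and satisfies (ii).
\end{proof}

Thus $o$ cannot be replaced by $O$ in case (b) or (c). This applies to Theorem \ref{thm:M} as well, even under the stronger assumption of CC-AM-regularity. Our last example shows that \Loj{2} covers problems which \Loj{1} does not.

\begin{exam}\label{ex:loj}
In \eqref{bad3}, take $\chi(\xi)=\psi(\xi)+\int_0^\xi\psi(t)^2\,dt$. For small $\xi$ we have $\psi\le\chi\le2\psi$, so $a'\ge a^2/4$. Along any sequence as in Lemma \ref{lem:3d}(i), we then have $P^{3/2}=O(aa')=O(\|\nabla P\|)$. Hence no sequence tending to $(x^*,y^*)$ has $P>0$ and $\|\nabla P\|=o(P^{3/2})$. So $P^{3/2}\le C\|\nabla P\|$ near $(x^*,y^*)$, and \Loj{2} holds.

At the points $z^l$ we have $a'=\psi(\xi_l)^2\le a^2$. By \eqref{grad}, $\|\nabla P(z^l)\|=O(a^3)=o(P(z^l))$. So \Loj{1} fails.
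\end{exam}

\section{Final Remarks}

The convergence of the method is controlled by the computable quantity $t_k=(\delta^k)^2/\omega_k$. If it tends to zero along a subsequence with a feasible limit, that limit is CC-QAM-stationary. For the standard method, this is guaranteed by the \L ojasiewicz condition \Loj{2}, and by no \Loj{\theta} with $\theta>2$. For all continuously differentiable data at once, it is guaranteed exactly by the schedules with $\omega\ge c\min\{\rho^{4/3},\beta^2\}$. In both settings the limit is CC-M-stationary under a constraint qualification strictly weaker than CC-PAM-regularity.

As in the earlier results, feasibility of the limit with respect to $g$ and $h$ is assumed. We have not compared the admissible schedules numerically.

\end{document}
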